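\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Stabilization of Deterministic Input-Affine Systems\\ by Stratonovich Noise Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, smooth input-affine systems are stabilized by inputs that consist of Stratonovich white noise only, with no deterministic feedback term. Two assumptions are made outside the origin: some input direction never vanishes, and the set where the drift is parallel to all input fields is covered by countably many hypersurfaces transverse to input fields. Then a single Wiener process can make the origin globally asymptotically stable in probability if and only if the system is asymptotically controllable. The diffusion coefficient is continuous, smooth outside the origin, and arbitrarily small. It can be chosen to work for all constant input gains, of either sign, in a given compact set not containing zero. If there are two or more inputs and they are everywhere independent, two Wiener processes suffice for any drift. For linear systems and Lipschitz diffusion coefficients, the least number of Wiener processes is determined. In particular, every controllable pair $(A,G)$ of dimension at least two with $A\neq0$ is exponentially stabilized in mean square by one scalar noise, whatever the trace of $A$.
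\end{abstract}

\section{Introduction}

This paper studies when a deterministic input-affine system
\begin{align}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{align}
can be stabilized by an input that is nothing but state-dependent white noise,
\begin{align}\label{eq:noise}
u\,dt=\sum_{k=1}^d B_k(x)\circ dw_k .
\end{align}

Two lines of work lead to this question. The first is stabilization by noise. It\^o noise stabilizes wide classes of systems \cite{khas,mao}, but producing it from physical signals requires a deterministic feedback that cancels the Wong--Zakai correction \cite{wz}. For Stratonovich noise, Arnold, Crauel and Wihstutz \cite{acw} proved that $\dot x=Ax$ can be stabilized by linear noise, acting freely on the whole state, if and only if $\tr A<0$. Refinements are given in \cite{cdi}, and companion form systems are treated in \cite{kw}. Nonlinear Stratonovich noise has been used to prevent explosion \cite{maurelli}.

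The second line uses noise to avoid the topological obstructions to continuous feedback \cite{brockett}. Nishimura, Tanaka, Wakasa and Yamashita \cite{ntwy} considered the laws $u\,dt=v(x)dt+B(x)\circ dw$ with one Wiener process. They gave a sufficient condition for the existence of a stochastic control Lyapunov function and applied it to the Brockett integrator. Further designs appear in \cite{hoshino,nishimura,elam}. In \cite{ntwy}, a pre-feedback removes the Wong--Zakai correction from the input channels, and a deterministic Sontag-type law then drives the state to the origin.

In this paper, the Wong--Zakai correction itself is made to do the work of the controller. Under a nonvanishing condition and a transversality condition, the law \eqref{eq:noise} with $d=1$ stabilizes every system that open-loop controls can stabilize (Theorem~\ref{th:main}). The transversality condition is then automatic for analytic systems with $n\ge2$ and $f\not\equiv0$ that satisfy the Lie algebra rank condition. The law is memoryless and time-invariant, and it does not need the sign of the input gain, a difficulty usually met by adaptation \cite{nussbaum} or by periodic dither \cite{sk}. For linear systems a complete classification is obtained (Theorem~\ref{th:linear}). It shows that the trace condition of \cite{acw} disappears when the diffusion coefficient is allowed to be Lipschitz, even if the noise is confined to one input channel.

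Section~\ref{sec:motivation} explains the mechanism on a planar example, and Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:cases} treats linear and nonholonomic systems, and Section~\ref{sec:conclusion} gives the conclusion.

Throughout, smooth means $C^\infty$, the fields $f$ and $g=[g_1,\dots,g_m]$ are smooth on $\R^n$, $f(0)=0$, and $D:=\R^n\setminus\{0\}$. The Lie derivative of $V$ along a vector field $X$ is written $XV$. Further, $X^2V:=X(XV)$ and $L_gV:=(g_1V,\dots,g_mV)$. The relation $a\wedge b=0$ means that the vectors $a,b$ are linearly dependent. The $w_k$ are independent standard Wiener processes, and $|B|:=\sum_k|B_k|$.

\subsection{Motivation}\label{sec:motivation}

Let $J$ be the rotation of the plane by a right angle, and consider $\dot x=ax+Jx+u$ with $a>0$. The trace is positive, so no linear noise stabilizes this system. In polar coordinates $(R,\vartheta)$, take instead
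\begin{align*}
u\,dt=\frac{k}{\varrho(\vartheta)}(Jx-cx)\circ dw,\qquad \varrho(\vartheta):=1+\tfrac12\cos\vartheta .
\end{align*}
With $y:=\vartheta+\frac12\sin\vartheta$, one obtains
\begin{align*}
d(\log R+c\vartheta)=(a+c)\,dt,\qquad dy=\varrho(\vartheta)\,dt+k\,dw .
\end{align*}
As $k\to\infty$, the stationary law of $y$ modulo $2\pi$ becomes uniform. The mean angular velocity therefore tends to $\frac1{2\pi}\int_0^{2\pi}\varrho^2d\vartheta=9/8$, and the growth rate of $\log R$ tends to $a-c/8$. This is negative for $c>8a$.

Thus a drift that carries the state across a periodic pattern of noise intensity produces a net motion along the noise. Transport by nonuniform noise is familiar from Brownian motors \cite{buttiker,reimann}. Below, such patterns are placed on a fine scale in disjoint cells, and each pattern imitates one constant input.

\section{Preliminary Discussion}\label{sec:prelim}

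This section fixes the notions of stability and controllability and recalls the approximation theorems that are used later.

\subsection{Stability and Controllability}

A \emph{noise law} is an input \eqref{eq:noise} whose coefficients $B_k:\R^n\to\R^m$ are continuous, smooth on $D$, and zero at the origin. More generally, let
\begin{align}\label{eq:loop}
dx=(f+gv)(x)\,dt+\sum_{k=1}^d (gB_k)(x)\circ dw_k
\end{align}
be considered, with $v$ and $B_k$ smooth on $D$. Its generator is $\cL=f+gv+\frac12\sum_k(gB_k)^2$. For $x(0)=x_0\in D$, there is a unique solution up to the exit time $\tau\le\infty$ from $D$. By convention, a path that reaches the origin stays there.

\begin{definition}
The origin of \eqref{eq:loop} is \emph{globally asymptotically stable in probability} if $x(t)\to0$ as $t\uparrow\tau$ almost surely for every $x_0\in D$, and if $\Pr\{\sup_{t<\tau}|x(t)|>R\}\to0$ as $x_0\to0$ for every $R>0$.
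\end{definition}

\begin{definition}\label{def:ac}
The system \eqref{eq:plant} is \emph{asymptotically controllable} if the following hold.
\begin{enumerate}
\item[(a)] Every state can be steered into every neighborhood of the origin by a piecewise constant input.
\item[(b)] For every $R>0$ there is $r>0$ such that, for the states with $|x|\le r$, this can be done inside $\{|x|<R\}$.
\end{enumerate}
\end{definition}

The requirements on the trajectories are open, so bounded measurable inputs give the same notion. The usual global asymptotic controllability \cite{clss} implies Definition~\ref{def:ac}, which puts no bound on the inputs.

A \emph{Lyapunov function} for \eqref{eq:loop} is a smooth $V:D\to(0,\infty)$ that tends to $0$ at the origin and to $\infty$ at infinity, and satisfies $\cL V<0$ on $D$.

\begin{theorem}[cf.\ Khasminskii \cite{khas}]\label{th:lyap}
If \eqref{eq:loop} has a Lyapunov function, then its origin is globally asymptotically stable in probability.
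\end{theorem}

\begin{proof}
The process $V(x(t))$ is a positive local supermartingale on $[0,\tau)$. Hence $\Pr\{\sup_t V(x(t))\ge c\}\le V(x_0)/c$, and $V(x(t))$ has a finite limit almost surely. If the limit is positive, the path remains in a compact subset of $D$, and $\tau=\infty$. This has probability zero because, by Dynkin's formula, the expected time spent in any compact subset of $D$ is finite.
\end{proof}

\subsection{Approximation Theorems}

\begin{theorem}[Stroock and Varadhan \cite{sv}]\label{th:support}
Let a Stratonovich equation have smooth, compactly supported coefficients. The support of the law of its solution in $C([0,T],\R^n)$ is the closure of the set of solutions obtained by replacing the Wiener processes with piecewise linear functions.
\end{theorem}

For one Wiener process, the representation of Doss and Sussmann \cite{doss,sussmann} is also available. If $X$ is smooth with complete flow $\Phi$, the solution of $dx=f\,dt+X\circ dw$ is
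\begin{align}\label{eq:doss}
x(t)=\Phi_{w(t)}(y(t)),\qquad \dot y=\bigl(D\Phi_{w(t)}(y)\bigr)^{-1}f\bigl(\Phi_{w(t)}(y)\bigr).
\end{align}
The same formula holds when $w$ is piecewise linear.

\section{Stabilization by Noise Alone}\label{sec:main}

The main theorem is stated first. The three subsections that follow prepare its proof, which is completed in Section~\ref{sec:proof}.

\subsection{Necessary and Sufficient Condition}

\begin{definition}
Let $\mathcal X$ be a family of vector fields. A set is \emph{$\mathcal X$-thin} if it is covered by countably many sets $\{x\in O:\psi(x)=0,\ X\psi(x)\neq0\}$, where $O$ is open, $\psi$ is smooth on $O$, and $X\in\mathcal X$. The term $g$-thin refers to $\mathcal X=\{g_1,\dots,g_m\}$.
\end{definition}

Put
\begin{align*}
S_1&:=\{x\in D: f(x)\wedge g_i(x)=0\text{ for all }i\},\\
S_2&:=\{x\in D:\rank[f(x),g(x)]\le1\}\subset S_1 .
\end{align*}
The following assumptions are used.
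\begin{description}
\item[$(H_0)$] There is a smooth $b:D\to\R^m$ with $g(x)b(x)\neq0$ on $D$.
\item[$(H_1)$] $S_1$ is $g$-thin.
\item[$(H_2)$] $S_2$ is $g$-thin.
\end{description}
For example, let $\rank g=m\ge2$ on $D$. Then $(H_0)$ and $(H_2)$ hold, and $S_1$ is the set of zeros of $f$ in $D$. Hence $(H_1)$ holds if these zeros are isolated.

\begin{theorem}\label{th:main}
Let $d\in\{1,2\}$, and assume $(H_0)$ and $(H_d)$. The following are equivalent.
\begin{enumerate}
\item The system \eqref{eq:plant} is asymptotically controllable.
\item The origin is globally asymptotically stable in probability for some closed-loop system of the form \eqref{eq:loop}, with any finite number of Wiener processes.
\item For every continuous $\omega:D\to(0,\infty)$, there is a noise law with $d$ Wiener processes and $|B|\le\omega$ on $D$ whose closed-loop system has a Lyapunov function. In particular, this law makes the origin globally asymptotically stable in probability.
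\end{enumerate}
If $d=1$ and a compact set $\cK\subset\R\setminus\{0\}$ is given, the law in statement 3 can be chosen so that its conclusion holds for every system $\dot x=f(x)+\kappa g(x)u$ with constant $\kappa\in\cK$.
\end{theorem}

\begin{corollary}\label{cor:analytic}
Let $n\ge2$, let $f$ and $g$ be real analytic, and assume $(H_0)$. Suppose that the Lie algebra generated by $f,g_1,\dots,g_m$ has rank $n$ on $D$. Then Theorem~\ref{th:main} applies with $d=1$ if $f\not\equiv0$, and with $d=2$ in every case.
\end{corollary}

\begin{proof}
Write $S_d=\{P=0\}$, where $P$ is a vector of $2\times2$ minors. Suppose that at each $x\in S_d$ some iterated derivative $g_{i_1}\cdots g_{i_k}P_l$ is nonzero. For a shortest one, $\psi:=g_{i_2}\cdots g_{i_k}P_l$ satisfies $\psi(x)=0\ne g_{i_1}\psi(x)$. Thus $S_d$ is $g$-thin.

Otherwise all these derivatives vanish at some $x\in S_d$. By analyticity, $P=0$ on the orbit of $x$ under $g_1,\dots,g_m$ in $D$, which is an immersed submanifold. On $S_d$, the drift lies in the span of the $g_i$, because $g\ne0$. So $f$ is tangent to this orbit, and the rank condition forces the orbit to be open. Hence $P\equiv0$. Then all the fields are tangent to one line field, on $D$ if $d=2$ and on the nonempty open set $\{f\neq0\}$ if $d=1$. This contradicts the rank condition.
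\end{proof}

\subsection{Conversion of Feedback into Noise}

The first lemma is the central step. It removes a localized feedback term $\alpha^2Z$ and recovers its effect by corrugating the noise. The proof uses the perturbed Lyapunov function method \cite{bp}. The second case is a stochastic form of Lie bracket averaging \cite{kj}.

\begin{lemma}\label{lem:convert}
Let $X,Z$ be smooth vector fields and $V,\phi$ smooth functions on an open set $Q\subset\R^n$. Assume that $q:=X\phi$ does not vanish, and let $\alpha\ge0$ be smooth with compact support in $Q$.
\begin{enumerate}
\item[(I)] Suppose that $f\phi>0$ and $Z\phi>0$, and let $\cK\subset\R\setminus\{0\}$ be compact. For $\eps>0$ there are a smooth $a_\eps$, independent of $\kappa$, with $|a_\eps|\le|q|/Z\phi$, and smooth $V_{\eps,\kappa}$ such that
\begin{align*}
\Bigl(f+\frac{\kappa^2}2(X+a_\eps Z)^2\Bigr)V_{\eps,\kappa}=\Bigl(f+\alpha^2Z+\frac{\kappa^2}2X^2\Bigr)V+O(\eps).
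\end{align*}
\item[(II)] Suppose that $Z\phi=0$ and $q>0$. For $\eps>0$ there are smooth $a_\eps,a'_\eps=O(\sqrt\eps)$ and $V_\eps$ such that
\begin{align*}
\Bigl(f+\frac12X^2+\frac12(a'_\eps X+a_\eps Z)^2\Bigr)V_\eps=\Bigl(f+\alpha^2Z+\frac12X^2\Bigr)V+O(\eps).
\end{align*}
\end{enumerate}
The differences $V_{\eps,\kappa}-V$ and $V_\eps-V$ are $O(\eps)$. They vanish outside $\supp\alpha$, as do $a_\eps$ and $a'_\eps$. All estimates are uniform in $x\in Q$ and $\kappa\in\cK$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Functions of $(x,\theta)$ that are $2\pi$-periodic in $\theta$ are used, and they are finally evaluated at $\theta=\phi(x)/\eps$. The mean over $\theta$ is denoted by $\langle\cdot\rangle$.

(I) Choose a smooth periodic $c(\theta)\ge-\frac12$ with $\langle c\rangle=0$, and with $\mu:=\langle c^2\rangle$ so large that
\begin{align*}
r(x):=\alpha\sqrt{\frac{Z\phi}{\mu\,f\phi}}\le1 .
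\end{align*}
A function with one high narrow peak has these properties. Let $\hat c$ be a primitive of $c$, and put
\begin{align*}
\varrho:=1+rc,\qquad a:=-\frac{rc}{\varrho}\frac{q}{Z\phi},\qquad Y:=X+aZ,\qquad V_1:=r\hat c\,\frac{ZV}{Z\phi}.
\end{align*}
Here $Y$ differentiates in $x$ with $\theta$ fixed. Since $rc\ge-\frac12$, one has $|a|\le|q|/Z\phi$. Moreover,
\begin{align}\label{eq:cell}
\langle\varrho\rangle=1,\qquad Y\phi=\frac q\varrho,\qquad YV+\frac q\varrho\,\partial_\theta V_1=XV .
\end{align}
Let $a_\eps(x):=a(x,\phi(x)/\eps)$. On functions of $(x,\phi(x)/\eps)$, the field $Y_\eps:=X+a_\eps Z$ acts as $Y+\eps^{-1}(q/\varrho)\partial_\theta$.

Put $V_{\eps,\kappa}:=V+\eps V_1+\eps^2V_2$, with $V_2$ still to be chosen, and put
\begin{align}\label{eq:W}
W:=YV_1+\frac q\varrho\,\partial_\theta V_2 .
\end{align}
By \eqref{eq:cell},
\begin{align*}
Y_\eps V_{\eps,\kappa}&=XV+\eps W+\eps^2YV_2,\\
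Y_\eps^2V_{\eps,\kappa}&=X^2V+a\,ZXV+\frac q\varrho\,\partial_\theta W+O(\eps),\\
fV_{\eps,\kappa}&=fV+rc\,\frac{f\phi}{Z\phi}\,ZV+O(\eps).
\end{align*}
It is therefore enough to solve
\begin{align}\label{eq:solve}
e+\frac{\kappa^2q}{2\varrho}\,\partial_\theta W=0,\qquad
e:=\Bigl(rc\,\frac{f\phi}{Z\phi}-\alpha^2\Bigr)ZV+\frac{\kappa^2}2a\,ZXV .
\end{align}
Now $\langle\varrho a\rangle=0$ and $\langle\varrho\,rc\rangle=\mu r^2$, so the definition of $r$ gives $\langle\varrho e\rangle=0$. Hence $W_0:=-2(\kappa^2q)^{-1}\int_0^\theta\varrho e\,d\theta'$ is periodic. Take
\begin{align*}
W:=W_0+\langle\varrho\,(YV_1-W_0)\rangle,\qquad V_2:=\frac1q\int_0^\theta\varrho\,(W-YV_1)\,d\theta' .
\end{align*}
The last integrand has mean zero, so $V_2$ is periodic, and \eqref{eq:W} and \eqref{eq:solve} hold. The functions $a,V_1,V_2$ are smooth in $(x,\theta,\kappa)$ and vanish for $x\notin\supp\alpha$. This gives the uniformity.

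(II) Put $r:=2\alpha/\sqrt q$, $a'_\eps:=\sqrt\eps\,r\cos\theta$ and $a_\eps:=\sqrt\eps\,r\sin\theta$. The field $Y_\eps:=a'_\eps X+a_\eps Z$ satisfies
\begin{align*}
\tfrac12Y_\eps^2V=2\alpha^2\cos\theta\,(\cos\theta\,ZV-\sin\theta\,XV)+O(\eps)=\alpha^2ZV+e+O(\eps),
\end{align*}
where now $e:=\alpha^2(\cos2\theta\,ZV-\sin2\theta\,XV)$. Take $V_\eps:=V+\eps^2e/(2q^2)$. Applied to the added term, $\frac12X^2$ gives $-e+O(\eps)$, while $f$ and $Y_\eps^2$ give $O(\eps)$.
\end{proof}

In case (I), the recovered term $\alpha^2Z$ depends neither on the size of $X$ nor on $\kappa$. This is the source of the small amplitude and of the robustness in Theorem~\ref{th:main}. The next lemma provides the phase $\phi$, with a bound that does not deteriorate near $S_1$.

\begin{lemma}\label{lem:phase}
Let $X=gB_0$ be smooth and nonvanishing on $D$, and let $U\subset\R^m$ be the closed ball with center $u_0$ and radius $\rho>0$. If $x\in D\setminus S_1$, there are $u\in U$ and $\phi$ such that, near $x$, the hypotheses of case (I) hold for $Z=gu$ and
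\begin{align}\label{eq:amp}
\frac{|X\phi|}{Z\phi}\,|u|\le\frac{2(|u_0|+\rho)}{\rho}\,|B_0| .
\end{align}
If $x\in S_1\setminus S_2$, there are $u\in U$ and $\phi$ such that the hypotheses of case (II) hold near $x$ for $Z=gu$.
\end{lemma}

\begin{proof}
If $x\notin S_1$, then $f(x)\ne0$, and some row vector $\xi$ satisfies $\xi f(x)=0$ and $\xi g(x)\neq0$. The values $\xi g(x)u$, $u\in U$, fill an interval of length $2\rho|\xi g(x)|$. After a possible change of the sign of $\xi$, some $u\in U$ therefore satisfies $\xi g(x)u\ge\rho|\xi g(x)|$. A small perturbation of $\xi$ gives
\begin{align*}
\xi f>0,\qquad \xi X\neq0,\qquad \xi gu>\tfrac\rho2|\xi g|
\end{align*}
at $x$, and hence near $x$. Take $\phi(y):=\xi y$. Then \eqref{eq:amp} follows from $|X\phi|\le|\xi g||B_0|$.

If $x\in S_1\setminus S_2$, then $f(x)=0$ and $\rank g(x)\ge2$. Choose $u\in U$ with $g(x)u\wedge X(x)\ne0$. In coordinates that straighten $Z=gu$, a suitable linear function $\phi$ has $Z\phi=0$ and $X\phi>0$ near $x$.
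\end{proof}

\subsection{Localization to Disjoint Cells}

Lemma~\ref{lem:convert} is local. The next two lemmas make it possible to switch the feedback off near a thin set and between small cells, so that the cells can be treated separately.

\begin{lemma}\label{lem:generic}
Assume $(H_0)$, and let $T\subset D$ be $g$-thin. Then $b$ in $(H_0)$ can be chosen so that $T$ is thin for the single field $gb$.
\end{lemma}

\begin{proof}
Cover $T$ by countably many sets $\Sigma=\{x\in O:\psi=0,\ L_g\psi\ne0\}$. For each of them, consider the open set of $(n-1)$-jets of maps $b:D\to\R^m$ on which $x\in O$, $L_g\psi\neq0$ and $gb\neq0$. The quantities $(gb)^k\psi(x)$, $0\le k\le n$, are smooth functions on this set. The first depends only on $x$ and has a nonzero differential. For $k\ge1$,
\begin{align*}
(gb)^k\psi=L_g\psi\cdot D^{k-1}b\,[gb,\dots,gb]+(\text{terms in lower-order derivatives of }b),
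\end{align*}
whose derivative with respect to $D^{k-1}b$ is nonzero. By this triangular structure, the common zeros of the $n+1$ functions form a submanifold of codimension $n+1$.

Thom's theorem \cite[Ch.~II, Thm.~4.9]{gg} states that the maps whose jet extensions are transverse to a given submanifold are residual in the Whitney $C^\infty$ topology. Since $\dim D=n$, transversality here means avoidance. The condition $gb\neq0$ on $D$ defines a nonempty open set of maps. By the Baire property, some $b$ in this set avoids all the submanifolds. Every $x\in\Sigma$ then has a least $k\in\{1,\dots,n\}$ with $(gb)^k\psi(x)\ne0$, and $(gb)^{k-1}\psi(x)=0$. Thus $\Sigma$ is $gb$-thin.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $X$ be a nonvanishing smooth vector field on a Riemannian manifold $M$. Let $T_0$ be closed and $X$-thin, let $\mathcal U$ be an open cover of $M\setminus T_0$, and let $\gamma,\Gamma:M\to(0,\infty)$ be continuous. Then there are a smooth function $\chi$ and a locally finite family of disjoint compact sets $E_\nu$, each contained in a member of $\mathcal U$, such that
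\begin{align*}
\max\{|\chi|,\,|d\chi|,\,X^2\chi\}<\gamma\ \text{ on }M,\qquad X^2\chi<-\Gamma\ \text{ outside }\textstyle\bigcup_\nu E_\nu .
\end{align*}
\end{lemma}

\begin{proof}
Near each point there are coordinates in which no component of $X$ vanishes. Cover $M\setminus T_0$ by open cubes $P_1,P_2,\dots$ in such coordinates. They are chosen locally finite in $M\setminus T_0$, with compact closures that avoid $T_0$ and lie in members of $\mathcal U$. Then $T:=T_0\cup\bigcup_\nu\partial P_\nu$ is closed and $X$-thin.

Choose smooth compactly supported $\zeta_l\ge0$, $l\ge1$, and $\psi_l$ smooth near $\supp\zeta_l$, such that each $x\in T$ has an index $l(x)$ for which
\begin{align*}
\zeta_l(x)>0,\qquad\psi_l(x)=0,\qquad X\psi_l(x)\neq0 .
\end{align*}
Each support is taken inside a member of a fixed locally finite cover of $M$ by relatively compact open sets.

For $0<\eps\le1$, the function $H(s)=(s^2+\eps)^{3/4}$ and its first derivative are bounded on bounded sets, uniformly in $\eps$. Also $H''(s)\ge\frac34(s^2+\eps)^{-1/4}$. Hence there are constants $c_l>0$ such that $\chi_{l,\eps}:=-c_l\zeta_l(\psi_l^2+\eps)^{3/4}$ satisfies, for all such $\eps$,
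\begin{align}
|\chi_{l,\eps}|+|d\chi_{l,\eps}|&\le2^{-l-1}\gamma,\nonumber\\
X^2\chi_{l,\eps}&\le2^{-l-1}\gamma-\tfrac34c_l\zeta_l\,(X\psi_l)^2(\psi_l^2+\eps)^{-1/4}.\label{eq:kink}
\end{align}
Each $x\in T$ has a neighborhood and a number $\eps_x>0$ such that, for $l=l(x)$ and all $\eps\le\eps_x$, the quantity subtracted in \eqref{eq:kink} exceeds $\Gamma+\gamma$ on this neighborhood. Select a locally finite set of points of $T$ whose neighborhoods cover $T$. Each index $l$ belongs to finitely many selected points; let $\eps_l$ be the least of their $\eps_x$. The sum $\chi:=\sum_l\chi_{l,\eps_l}$ over the indices that occur is locally finite, and it satisfies the first assertion.

The open set $O:=\{X^2\chi<-\Gamma\}$ contains $T$. Put $E_\nu:=\overline{P_\nu}\setminus(O\cup P_1\cup\dots\cup P_{\nu-1})$. These compact sets cover $M\setminus O$. They are disjoint because $E_\nu\subset P_\nu$, and they are locally finite in $M$ because $O$ is a neighborhood of $T_0$.
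\end{proof}

\subsection{Piecewise Smooth Control Lyapunov Functions}

The next lemma is a variant of the known semiconcave and patchy control Lyapunov functions \cite{rifford,gpt}. A proof is included because Definition~\ref{def:ac} does not bound the inputs.

\begin{lemma}\label{lem:clf}
If \eqref{eq:plant} is asymptotically controllable, there are countably many smooth functions $h_i$ on $D$ and vectors $u_i\in\R^m$ with the following properties.
\begin{enumerate}
\item[(a)] The sets $C_i:=\{x\in D:h_i(x)\le|x|\}$ are compact and locally finite in $D$.
\item[(b)] The function $h:=\inf_ih_i$ satisfies $0<h(x)<|x|$, and $h(x)\to\infty$ as $|x|\to\infty$.
\item[(c)] If $h_i(x)=h(x)$, then $(f+gu_i)h_i(x)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose radii $R_j>0$, $j\in\mathbb Z$, with $R_0=1$ and $R_{j+1}\ge2R_j$, such that every state with $|x|\le R_j$ can be steered arbitrarily near the origin inside $\{|x|<R_{j+1}\}$. For $j<0$, they are given recursively by Definition~\ref{def:ac}(b). For $j\ge0$, by compactness, finitely many inputs suffice to steer all states with $|x|\le R_j$ into $\{|x|<R_{-1}\}$ along uniformly bounded trajectories. This determines $R_{j+1}$.

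Let $R_{j-1}\le|x_0|\le R_j$. Take such a trajectory $\bar x(t)$ from $x_0$, with input $\bar u(t)$, up to the first time $T$ at which $|\bar x|=R_{j-2}$. Choose $a<|x_0|$ and $\eta>0$ with $a-\eta T>R_{j-2}$. Let $\Lambda/2$ be a Lipschitz constant of the fields $f+g\bar u(t)$ on $\{|x|\le R_{j+1}\}$, and put
\begin{align*}
h^t(x):=a-\eta t+Ne^{-\Lambda t}|x-\bar x(t)|^2,\qquad 0\le t\le T .
\end{align*}
For large $N$, the sets $\{h^t(x)\le|x|\}$ lie in a compact subset of $\{R_{j-3}<|x|<R_{j+1}\}$, and the set with $t=T$ is empty. Between the switching times of $\bar u$,
\begin{align}\label{eq:tube}
\partial_th^t+(f+g\bar u(t))h^t\le-\eta\qquad\text{on }\{|x|\le R_{j+1}\}.
\end{align}

Take a grid $0=t_0<\dots<t_L=T$ containing the switching times. Attach to $h^{t_k}$ the value $u$ of $\bar u$ on $(t_k,t_{k+1})$, and attach any input to $h^T$. Suppose that $h^{t_k}(x)\le|x|$ is the least of the grid values at $x$. Then $k<L$, and the mean value theorem gives $\partial_th^t(x)\ge0$ for some $t\in(t_k,t_{k+1})$. By \eqref{eq:tube}, $(f+gu)h^t(x)\le-\eta$. If the grid is fine enough, uniform continuity gives $(f+gu)h^{t_k}(x)<0$ for all such $x$ and $k$.

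Since $h^0(x)<|x|$ near $x_0$, finitely many of these finite families have minimum below $|x|$ on $\{R_{j-1}\le|x|\le R_j\}$. Collect them for all $j$. Then (a) and (c) hold. The functions of the $j$th shell exceed $R_{j-2}$ and can be minimal only where $|x|<R_{j+1}$, which completes the proof of (b).
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Statement 3 implies statement 2 by Theorem~\ref{th:lyap}.

Assume statement 2, and let $0<r<|x_0|$. For suitable $R$ and $T$, with positive probability the path enters $\{|x|<r\}$ before time $T$ without having left $\{r/2<|x|<R\}$. Any prescribed $R$ is suitable, for all $r$, once $x_0$ is small enough. The event is open in path space. Cut off the coefficients outside a neighborhood of this annulus and apply Theorem~\ref{th:support}. This gives a trajectory of \eqref{eq:plant} in the event, with a bounded input. Hence statement 1 holds.

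It remains to derive statement 3 from statement 1. One may assume $\omega(x)\le|x|$. For $d=2$, put $\cK:=\{1\}$.

\medskip\noindent\emph{Step 1: the exceptional set.}
Take $h_i,u_i$ from Lemma~\ref{lem:clf}, and put $I(x):=\{i:h_i(x)=h(x)\}$. Locally, $h$ is a finite minimum, so it is continuous and $I(y)\subset I(x)$ for $y$ near $x$. By compactness and local finiteness, there are closed balls $U_i$ with centers $u_i$ and radii $\rho_i>0$, and a continuous $\delta>0$ on $D$, such that
\begin{align*}
(f+gu)h_i(x)<-2\delta(x)\qquad\text{for }i\in I(x),\ u\in U_i .
\end{align*}
Let $\Omega$ be the set of $x\in D$ for which some index $i$ satisfies
\begin{align}\label{eq:omega}
h_i(x)<|x|,\qquad (f+gu)h_j(x)<-2\delta(x)\quad\text{for all }u\in U_i,\ j\in I(x).
\end{align}
The same $i$ works at nearby points, so $\Omega$ is open. If the vectors $L_gh_j(x)$, $j\in I(x)$, all coincide, then \eqref{eq:omega} holds for an $i\in I(x)$ that maximizes $fh_i(x)$. Hence $D\setminus\Omega$ is covered by the sets $\{h_i-h_j=0,\ g_l(h_i-h_j)\ne0\}$. It follows that
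\begin{align*}
T_0:=S_d\cup(D\setminus\Omega)
\end{align*}
is closed in $D$ and $g$-thin. By Lemma~\ref{lem:generic}, it is $X_0$-thin for a nonvanishing field $X_0=gb$.

\medskip\noindent\emph{Step 2: a weak background noise.}
Put $B_0:=\beta b$ and $X:=gB_0$, where $\beta>0$ is smooth. The set $T_0$ is also $X$-thin. Choose $\beta$ so that, on every $C_i$ and for all $\kappa\in\cK$,
\begin{align}\label{eq:beta}
\kappa^2|X^2h_i|<\delta,\qquad\Bigl(1+\frac{2(|u_i|+\rho_i)}{\rho_i}\Bigr)|B_0|<\frac\omega2 .
\end{align}
Since $X^2=\beta^2X_0^2+\frac12(X_0\beta^2)X_0$, it suffices to take for $\beta^2$ a locally finite sum of bump functions with small positive weights. Write $\cL^u_\kappa:=f+gu+\frac{\kappa^2}2X^2$.

\medskip\noindent\emph{Step 3: an auxiliary feedback on disjoint cells.}
At each point of $D\setminus T_0$, take $i$ as in \eqref{eq:omega} and apply Lemma~\ref{lem:phase} to $U_i$. This gives an open cover $\mathcal U$ of $D\setminus T_0$. Each $Q\in\mathcal U$ carries an index $i$, an input $u\in U_i$ and a phase $\phi$, such that \eqref{eq:omega} and the conclusion of Lemma~\ref{lem:phase} hold on $Q$. In particular, $Q\subset C_i$. Case (II) occurs only if $d=2$.

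Apply Lemma~\ref{lem:cells} with $M=D$. By local finiteness, $\gamma$ can be taken so small that $|\chi|<h/2$ and $\cL^u_\kappa\chi<\delta$ on $C_i$, for all $i$, $u\in U_i$ and $\kappa\in\cK$. Since $0\notin\cK$, the function $\Gamma$ can be taken so large that
\begin{align}\label{eq:off}
\cL^0_\kappa(h_j+\chi)(x)<0\qquad\text{for }x\notin\textstyle\bigcup_\nu E_\nu,\ j\in I(x).
\end{align}
Let $E_\nu\subset Q_\nu\in\mathcal U$, and let $u^\nu$ be the input of $Q_\nu$. By \eqref{eq:omega} and \eqref{eq:beta},
\begin{align}\label{eq:on}
\cL^{u^\nu}_\kappa(h_j+\chi)(x)<-2\delta+\tfrac12\delta+\delta<0\qquad\text{for }x\in Q_\nu,\ j\in I(x).
\end{align}
Choose smooth $\alpha_\nu:D\to[0,1]$, equal to $1$ on $E_\nu$, whose supports are compact, disjoint, locally finite, and contained in $Q_\nu$. Put $v:=\sum_\nu\alpha_\nu^2u^\nu$. The operator $\cL^u_\kappa$ is affine in $u$, so \eqref{eq:off} and \eqref{eq:on} give
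\begin{align}\label{eq:all}
\cL^v_\kappa(h_j+\chi)(x)<0\qquad\text{for }x\in D,\ j\in I(x),\ \kappa\in\cK .
\end{align}

\medskip\noindent\emph{Step 4: smoothing.}
A regularized minimum in the manner of Richberg \cite{richberg} is used. By \eqref{eq:all}, $h_j>h$ on the compact set
\begin{align*}
N_j:=\{x\in C_j:\ \textstyle\max_{\kappa\in\cK}\cL^v_\kappa(h_j+\chi)(x)\ge0\}.
\end{align*}
So there is a continuous $s>0$ with $h+s<|x|$ on $D$ and $h+s<h_j$ on every $N_j$. Choose constants $\eta_i>0$ with $\eta_i<s$ on $C_i$. Let $\sigma$ be smooth and convex, with $\sigma=0$ on $(-\infty,0]$, $\sigma'>0$ on $(0,\infty)$, and $\sigma(1)=1$. Define $V_0(x)$ as the solution $t<|x|$ of
\begin{align}\label{eq:implicit}
\sum_i\sigma\Bigl(\frac{t-h_i(x)}{\eta_i}\Bigr)=1 .
\end{align}
The sum is locally finite on $\{t<|x|\}$. It vanishes for $t\le h(x)$, has positive $t$-derivative for $t>h(x)$, and exceeds $1$ at $t=h(x)+s(x)$. Hence $V_0$ is well defined and smooth, and $h<V_0<h+s$.

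Differentiating \eqref{eq:implicit} once and twice, and using $\sigma''\ge0$, gives
\begin{align*}
dV_0=\sum_j\pi_j\,dh_j,\qquad X^2V_0\le\sum_j\pi_jX^2h_j .
\end{align*}
Here the weights $\pi_j\ge0$ are proportional to $\eta_j^{-1}\sigma'((V_0-h_j)/\eta_j)$ and have sum $1$. If $\pi_j(x)>0$, then $h_j(x)<h(x)+s(x)$, so $x\in C_j\setminus N_j$. Therefore $V:=V_0+\chi$ satisfies
\begin{align}\label{eq:V}
\cL^v_\kappa V<0,\qquad \tfrac12h<V<\tfrac32|x|\qquad\text{on }D,\text{ for all }\kappa\in\cK .
\end{align}

\medskip\noindent\emph{Step 5: removal of the feedback.}
In each $Q_\nu$, apply Lemma~\ref{lem:convert} to $V$ with $Z=gu^\nu$, $\alpha=\alpha_\nu$ and a parameter $\eps=\eps_\nu$. On $\supp\alpha_\nu$, define
\begin{align}\label{eq:B}
(B_1,B_2):=\begin{cases}(B_0+a_\eps u^\nu,\ 0)&\text{in case (I)},\\ (B_0,\ a'_\eps B_0+a_\eps u^\nu)&\text{in case (II)},\end{cases}
\end{align}
and let $\widetilde V_\kappa$ be the perturbed function of that lemma. Elsewhere, put $(B_1,B_2):=(B_0,0)$ and $\widetilde V_\kappa:=V$. These functions are smooth on $D$, and $B_2\equiv0$ if $d=1$.

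Each support is compact. By \eqref{eq:V}, each $\eps_\nu$ can therefore be taken so small that
\begin{align*}
\Bigl(f+\frac{\kappa^2}2(gB_1)^2+\frac{\kappa^2}2(gB_2)^2\Bigr)\widetilde V_\kappa<0,\qquad|\widetilde V_\kappa-V|<\frac V2,\qquad|B_2|<\frac\omega2
\end{align*}
on $\supp\alpha_\nu$, for all $\kappa\in\cK$. Outside the supports these inequalities hold because $v=0$. By \eqref{eq:amp} and \eqref{eq:beta}, $|B_1|<\omega/2$. Thus $|B|\le\omega\le|x|$, and $B$ extends continuously by $B(0)=0$. The function $\widetilde V_\kappa$ is a Lyapunov function for the closed-loop system with gain $\kappa$. \qed

\section{Case Studies}\label{sec:cases}

\subsection{Lipschitz Noise Stabilizers for Linear Systems}

Let the system $\dot x=Ax+Gu$ be considered, and let $\cC$ be its controllable subspace. If $B$ is globally Lipschitz, then $\log|x|$ has bounded drift and diffusion coefficients. Hence the closed-loop solutions exist for all time and never reach the origin.

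\begin{theorem}\label{th:linear}
Put $d_*:=1$ if $AG\ne0$, and $d_*:=2$ if $AG=0$.
\begin{enumerate}
\item Let $\dim\cC\ge2$. Let $p,\eps_0,\lambda>0$, and suppose that $A+GF+\lambda I$ is Hurwitz for some $F$. Then there is a globally Lipschitz noise law with $d_*$ Wiener processes such that $B(2x)=2B(x)$, $|B(x)|\le\eps_0|x|$, and, for some constant $C$,
\begin{align}\label{eq:moment}
\E|x(t)|^p\le Ce^{-p\lambda t}|x_0|^p\qquad\text{for all }x_0\text{ and }t\ge0 .
\end{align}
The origin is also globally asymptotically stable in probability. If $d_*=1$, one law can be chosen for all input matrices $\kappa G$ with $\kappa$ in a given compact set $\cK\subset\R\setminus\{0\}$.
\item Let $A$ not be Hurwitz. Then some globally Lipschitz noise law makes the origin globally asymptotically stable in probability if and only if $(A,G)$ is stabilizable and $\dim\cC\ge2$. In that case, the least number of Wiener processes is $d_*$.
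\end{enumerate}
\end{theorem}

\begin{proof}
1. Suppose that $AG\neq0$, and choose $b$ with $AGb\ne0$. Some column $G_i$ satisfies $AGb\wedge G_i\neq0$. This is clear if $\rank G\ge2$, and it follows from $\dim\cC\ge2$ if $\rank G=1$. So some minor $\psi(x)$ of $[Ax,G_i]$ is a linear function with $\psi(Gb)\ne0$. As $S_1\subset\{\psi=0\}$, the set $S_1$ is thin for the field $Gb$. If $AG=0$, then $\rank G=\dim\cC\ge2$ and $S_2=\emptyset$. In that case take any $b$ with $Gb\ne0$, and put $\cK:=\{1\}$.

By the Lyapunov equation, there are a positive definite $P$ and constants $\delta,\rho>0$ such that $h:=\frac12\log(x^TPx)$ satisfies
\begin{align}\label{eq:linclf}
\nabla h(x)\cdot(Ax+Gu)<-\lambda-2\delta
\end{align}
whenever $|u-Fx|\le\rho|x|$. Put $B_0:=\beta|x|b$ and $X:=GB_0$. The constant $\beta>0$ is taken so small that, for $\kappa\in\cK$,
\begin{align*}
\tfrac12\kappa^2|X^2h|+p\kappa^2(Xh)^2<\delta,\qquad\Bigl(1+\frac{2(\|F\|+\rho)}\rho\Bigr)\beta|b|<\frac{\eps_0}2 .
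\end{align*}
For $y\in D\setminus S_{d_*}$, apply Lemma~\ref{lem:phase} to the ball with center $Fy$ and radius $\rho|y|$. This gives $u$, $\phi$ and a neighborhood $Q$ of $y$. Shrink $Q$ so that its dilates $2^kQ$, $k\in\mathbb Z$, are disjoint, and so that \eqref{eq:linclf} and $|u|\le2(\|F\|+\rho)|x|$ hold on $Q$.

The fields $Ax$ and $X$ descend to the compact manifold $M:=D/(x\sim2x)$. Apply Lemma~\ref{lem:cells} on $M$ to the images of $S_{d_*}$ and of the sets $Q$, with a small constant $\gamma$ and a large constant $\Gamma$. It gives a function with $\chi(2x)=\chi(x)$ and finitely many cells. Take cutoffs $\alpha_\nu$ as in Step 3, with disjoint supports in $M$, and lift them to the sets $Q_\nu$. Define $v:=\alpha_\nu^2u^\nu$ on the lifted supports, extend it by $v(2x)=2v(x)$, and put $v:=0$ elsewhere. As in Step 3, the function $H:=h+\chi$ satisfies
\begin{align*}
\cL^v_\kappa H+\tfrac12p\kappa^2(XH)^2<-\lambda\qquad\text{on }D .
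\end{align*}
Indeed, the input $u^\nu$ gives this inequality on $Q_\nu$ by \eqref{eq:linclf}, the input $0$ gives it outside the cells, and the left-hand side is affine in the input.

Thus $V:=e^{pH}$ satisfies $\cL_\kappa^vV<-p\lambda V$ and $V(2x)=2^pV(x)$. Apply Lemma~\ref{lem:convert} and \eqref{eq:B} on the finitely many lifted supports, and extend the result by $B(2x)=2B(x)$ and $\widetilde V_\kappa(2x)=2^p\widetilde V_\kappa(x)$. For small $\eps_\nu$, one has $|B(x)|\le\eps_0|x|$, the function $\widetilde V_\kappa$ is comparable to $|x|^p$, and the generator of the noise law satisfies $\cL\widetilde V_\kappa<-p\lambda\widetilde V_\kappa$. This gives \eqref{eq:moment}, and Theorem~\ref{th:lyap} gives the stability. The Jacobian of $B$ is invariant under $x\mapsto2x$, hence bounded, so $B$ is globally Lipschitz.

2. Sufficiency follows from part 1. Conversely, the image of $x(t)$ in $\R^n/\cC$ does not depend on the input, so $(A,G)$ must be stabilizable. Then $\cC\ne\{0\}$, and $A|_\cC$ is not Hurwitz. The subspace $\cC$ is invariant for the closed-loop system.

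Suppose that $\dim\cC=1$. On a half-line of $\cC$, the equation reads
\begin{align*}
dz=az\,dt+\sum_kc_k(z)\circ dw_k,\qquad z>0,
\end{align*}
where $a\ge0$ and $s:=(\sum_kc_k^2)^{1/2}\le Cz$. If $s(z_0)=0$ for some $z_0>0$, then $[z_0,\infty)$ is invariant by Theorem~\ref{th:support}. Otherwise put $y:=\int_1^zdz'/s(z')$, which tends to $-\infty$ as $z\to0$. Since $\sum_k(c_k/s)^2=1$, the Wong--Zakai correction for $y$ vanishes. Hence $dy=(az/s)\,dt+d\tilde w$ for a Wiener process $\tilde w$, and $y(t)\ge y(0)+\tilde w(t)$ cannot tend to $-\infty$. In both cases the origin is not globally attractive.

Finally, suppose that $AG=0$ and that one Wiener process is used. The drift vanishes on $\cC$, so \eqref{eq:doss} gives $x(t)=\Phi_{w(t)}(x_0)$ for $x_0\in\cC\setminus\{0\}$. The path returns to $x_0$ whenever $w(t)=0$, and therefore does not converge to the origin.
\end{proof}

For a controllable pair, $\lambda$ can be arbitrarily large.

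\begin{remark}
If $\tr A\ge0$, the coefficient in part 1 cannot be of class $C^1$ at the origin. Indeed, for such a coefficient, the solution from $\eps x_0$ divided by $\eps$ converges in probability to the solution of the linearized Stratonovich equation. By Fatou's lemma, that equation also satisfies \eqref{eq:moment}. By Liouville's formula and Jensen's inequality, its fundamental matrix $\Psi$ has $\E\|\Psi(t)\|^p\ge\E|\det\Psi(t)|^{p/n}\ge e^{pt\tr A/n}$. Hence $\tr A\le-n\lambda$. This is the obstruction of \cite{acw}.
\end{remark}

As stressed in \cite{ntwy}, an actual controller can only produce an approximation of white noise. The next corollary shows that a fixed approximation works on the whole time axis.

\begin{corollary}\label{cor:wz}
Let $B$ be the law of Theorem~\ref{th:linear}, part 1, with $AG\neq0$. Let $w^\Delta$ be the piecewise linear interpolation of $w$ with step $\Delta$. For every sufficiently small $\Delta$, the random ordinary differential equation
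\begin{align*}
\dot x=Ax+GB(x)\,\dot w^\Delta(t)
\end{align*}
is exponentially stable in $p$th moment.
\end{corollary}

\begin{proof}
Denote the solution by $x^\Delta$, and let $\Delta\le1$. All iterated derivatives of $\log|x|$ along the fields $Ax$ and $GB$ are invariant under $x\mapsto2x$, and so they are bounded. Consider one step, or a part of it, with Wiener increment $\xi$. The change of $\log|x^\Delta|$ is $O(\Delta+|\xi|)$. It also equals $c\,\xi+O(\Delta+\xi^2)$, where $c$ is bounded and known at the beginning of the step. Therefore $\E|x^\Delta|^{2p}$ grows at most by a factor $1+O(\Delta)$ per step, and
\begin{align}\label{eq:ui}
\E|x^\Delta(t)|^{2p}\le C'e^{C't}|x_0|^{2p}
\end{align}
with $C'$ independent of $\Delta$.

Choose $T$ with $Ce^{-p\lambda T}\le\frac14$, and let $T_\Delta\in[T,T+1]$ be a grid time. By \eqref{eq:doss}, $x^\Delta\to x$ almost surely as $\Delta\to0$, uniformly for $t\le T+1$ and $1\le|x_0|\le2$. With \eqref{eq:moment} and \eqref{eq:ui}, this gives $\E|x^\Delta(T_\Delta)|^p\le\frac12|x_0|^p$ for these $x_0$ and small $\Delta$. By dilation, the inequality holds for all $x_0$. The increments of $w$ are independent, so it can be iterated, and \eqref{eq:ui} covers the intermediate times.
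\end{proof}

\subsection{Nonholonomic Systems}

\begin{corollary}\label{cor:nonhol}
Let $g_1,\dots,g_m$, $m\ge2$, be linearly independent and bracket generating at every point of $\R^n$. Then a noise law with two Wiener processes makes the origin of $\dot x=g(x)u$ globally asymptotically stable in probability. For the second-order system
\begin{align}\label{eq:second}
\dot x=g(x)z,\qquad\dot z=u,
\end{align}
a noise law with one Wiener process does the same.
\end{corollary}

\begin{proof}
By the Chow--Rashevskii theorem, each point of an open ball centered at the origin is joined to the origin, inside the ball, by finitely many arcs of the fields $\pm g_i$. So the first system is asymptotically controllable, and its set $S_2$ is empty. The system \eqref{eq:second} is also asymptotically controllable: $z$ is first brought to zero quickly, and the arcs are then followed slowly, with a stop at each corner. Its set $S_1$ lies in $\{z_1=0\}$, which is transverse to the first input field. Theorem~\ref{th:main} applies in both cases.
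\end{proof}

This covers the Brockett integrator and its second-order version, neither of which has a continuous time-invariant deterministic stabilizer \cite{brockett}.

\begin{remark}
For a driftless system with one Wiener process, $x(t)=\Phi_{w(t)}(x_0)$. Convergence to the origin is then possible only in finite time, and it is impossible with a locally Lipschitz $B$. Whether a non-Lipschitz noise law with one Wiener process stabilizes the first-order Brockett integrator is not decided here.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under $(H_0)$ and $(H_1)$, one scalar Stratonovich noise in the input stabilizes exactly the asymptotically controllable systems, with no deterministic feedback and no knowledge of the sign of the input gain. Under $(H_0)$ and $(H_2)$, two noises stabilize exactly the asymptotically controllable systems. For linear systems, the problem with Lipschitz coefficients is solved completely. The diffusion coefficients are small but oscillate rapidly in the state, and no quantitative bound on their derivatives is given.

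\end{document}
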